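# Forecasting Spread on Imperfectly Observed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Interactions cross each edge $e$ of an unknown $n$-vertex network at Poisson rate $w_e$. Can a short record of them predict a much longer first passage time $X(U,V)$? For i.i.d. endpoints $U,V$ we show that the discounted mean $-\alpha^{-1}\log \mathbb{E}e^{-\alpha X(U,V)}$ can be estimated to any given relative accuracy in time $O(1/\alpha)$, uniformly over all networks. For independent endpoints with different laws we find, at every network, the best lower confidence bound available in such a time, up to a small relative error and an additive $O(\alpha^{-1}\log\log n)$. It is determined by the possibility of one hidden edge. For uniform endpoints we give a stopping rule which approximates the distribution of $X(U,V)$ on every connected network, in time $O(1/h)$ when the edge expansion is $h$. For fixed endpoints we show that a conjecture of Aldous and Li fails even on bounded-degree expanders. The main tool is a self-averaging inequality for arbitrary independent edge-lengths on a finite undirected graph.

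**Keywords** network · statistical estimation · first passage percolation · epidemic · self-averaging

**Mathematics Subject Classification** 60K35 · 62M05 · 05C82

## 1 Introduction

Contacts are recorded for a day or two, and the record is then used to predict an epidemic lasting months. Why should this work? Most of the links that could carry the infection may be missing from the record, and a few unnoticed shortcuts can change distances drastically.

Aldous and Li [2] introduced a setting in which such questions are precise. They asked for estimators with small relative error *uniformly over all networks*, especially in the "medium term", when only $O(1)$ interactions per vertex have been seen. For the first passage time between two given vertices they were pessimistic. They argued heuristically that one must watch for about as long as the passage itself takes.

This article locates the obstacle, and shows that it disappears when the endpoints are random with a common law. A record of length $O(1)$ can then predict passage times of order $\log n$.

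### 1.1 The framework

A network $G$ consists of a known vertex-set $\mathcal V$, of size $n\ge2$, and an unknown weight $w_e\ge0$ for each unordered pair $e$. We observe independent Poisson processes of interactions, with rate $w_e$ on $e$. We will use the times of interactions. These can be simulated from the counts, so they are not extra information.

Let $\xi_e$ be the time of the first interaction on $e$. It has Exponential($w_e$) distribution. The *first passage time* $X(x,y)$ is the minimum of $\sum_{e\in\pi}\xi_e$ over paths $\pi$ from $x$ to $y$. It has the law of the time an SI epidemic started at $x$ takes to reach $y$. Write $X_t(x,y)$ for the same minimum using only edges with $\xi_e\le t$. This is known at time $t$, may be infinite, and satisfies
$$X_t(x,y)\ge X(x,y),\quad\text{with equality if } X(x,y)\le t. \tag{1}$$

Fix known probability measures $\mu,\nu$ on $\mathcal V$. Let $U\sim\mu$ and $V\sim\nu$ be independent of each other and of the interactions. For $\alpha>0$ define the *discounted passage time*
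$$\Gamma=\Gamma_\alpha(\mu,\nu):=-\alpha^{-1}\log\mathbb{E}e^{-\alpha X(U,V)} .$$
So $e^{-\alpha\Gamma}$ is the chance that $V$ is infected when the outbreak is halted at an independent Exponential($\alpha$) time. As $\alpha\downarrow0$, $\Gamma$ increases to $\mathbb{E}X(U,V)$. It also bounds the epidemic curve at every horizon:
$$F(s):=\mathbb{P}(X(U,V)\le s)\le e^{-\alpha(\Gamma-s)} .$$
Our basic statistics, and a constant that will recur, are
$$\Phi_t:=\sum_{x,y}\mu(x)\nu(y)e^{-\alpha X_t(x,y)},\qquad \widehat\Gamma:=-\alpha^{-1}\log\Phi_t,\qquad \kappa:=\frac1{1-e^{-\alpha t}} .$$
Throughout, $C$ denotes a numerical constant, and $C_\delta,c_\delta$ denote positive constants depending only on $\delta\in(0,1)$. Their values may change from line to line.

### 1.2 Estimating passage times

The first result carries out the program of [2] for $\Gamma$. It assumes nothing about the weights.

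**Theorem 1** *Suppose $\mu=\nu$ is not a point mass, and $t\ge1/\alpha$. Compute $\Phi_t$ separately from each of $k\ge1$ successive time windows of length $t$, and let $\bar\Phi$ be the average. For every network, with probability at least $1-\delta$,*
$$\left|\frac{-\alpha^{-1}\log\bar\Phi}{\Gamma}-1\right|\le\frac1{e^{\alpha t}-1}+\frac{C_\delta}{\sqrt k\,(1+\alpha\Gamma)} .$$

To see the scales involved, take $\mu$ uniform and suppose each vertex has total weight at most 1. Then $F(s)\le e^s/n$, so $\Gamma=\Theta(\log n)$ for fixed $\alpha$. With $\alpha=1/4$, one window of length $24$ gives relative error at most $0.0025+O(1/\log n)$.

When $\mu\ne\nu$ there is a real obstacle. An unseen edge might join the vertex closest to the sources to the vertex closest to the targets. Identifying vertices with point masses, define
$$H:=\min_a\Gamma_\alpha(\mu,a)+\min_b\Gamma_\alpha(b,\nu),\qquad \Gamma^-:=\min(\Gamma,H).$$
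The observable analogs are
$$Z_t(\mu):=\max_a\sum_y\mu(y)e^{-\alpha X_t(a,y)},\qquad \widehat H:=-\alpha^{-1}\log\big(Z_t(\mu)Z_t(\nu)\big),\qquad \widehat\Gamma^-:=\min(\widehat\Gamma,\widehat H).$$

**Theorem 2** *There is $C_\delta$ such that the following hold for every network and all $\mu,\nu,\alpha,t$, where $r:=\alpha^{-1}(C_\delta+2\log\log 2n)$.*

*(a) With probability at least $1-\delta$,*
$$\Gamma^--r\le\widehat\Gamma^-\le\kappa\Gamma^-+C_\delta/\alpha\qquad\text{and}\qquad\Gamma\le\widehat\Gamma+C_\delta/\alpha .$$

*(b) If $\kappa\Gamma+2r<H$, then on the same event $\widehat\Gamma=\widehat\Gamma^-$.*

*(c) Let $S$ be any statistic of the record up to time $t$ such that $\mathbb{P}(S\le\Gamma)\ge1-\delta$ for all networks on $\mathcal V$. Then for each network*
$$\mathbb{P}\big(S\le\Gamma^-+\alpha^{-1}\log(1+\alpha t/\delta)\big)\ge1-2\delta .$$

Think of $\alpha t$ as a large constant. By (a),
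$$\big[(\widehat\Gamma^--C_\delta/\alpha)/\kappa,\ \widehat\Gamma+C_\delta/\alpha\big]$$
is always a confidence interval for $\Gamma$, and its left end is close to $\Gamma^-$. By (c), no valid method has a substantially better left end *at any network*. So the data pin down $\Gamma$ when it is clearly below $H$, by (b), and cannot do so when it is clearly above $H$. Informally:

> In ruling out fast spread, all the unseen edges together are no more of an obstacle than one well-placed hidden edge.

For two fixed vertices $H=0$, which explains the pessimism of [2].

The third result concerns the undiscounted curve $F$. Write $w(B,B^c)$ for the total weight of edges leaving $B$, and
$$h:=\min\{w(B,B^c)/|B| : 1\le|B|\le n/2\}$$
for the edge expansion.

**Theorem 3** *Let $\mu=\nu$ be uniform and $0<\varepsilon\le1/2$. There are a randomized stopping time $T$ and an estimator $\widehat F$, neither using any knowledge of the weights, such that for every connected network, with probability at least $1-\varepsilon$,*
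$$\widehat F(s)-\varepsilon\le F(s)\le\widehat F((1+\varepsilon)s)+\varepsilon\quad\forall s\ge0, \tag{2}$$
$$T\le C_\varepsilon\min\big(\mathbb{E}X(U,V),\,1/h\big). \tag{3}$$

This is a scheme of the kind sought, for fixed endpoints, in [2, section 5.1]. It is always valid, never much slower than the epidemic, and on expanders with bounded vertex weights it is faster by a factor of order $\log n$.

The proofs have two main ingredients. Section 2 bounds the effect of unseen edges on expectations. Those expectations can be polynomially small in $n$, so they might be carried by rare configurations that one record would never show. Section 3 controls this possibility. Theorems 1 and 2 are proved in section 4 and Theorem 3 in section 5. Section 6 gives lower bounds, and related work is discussed in section 7.

## 2 The cost of ignoring unseen edges

**Proposition 1** *For every network and all $\mu,\nu,\alpha,t$,*
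$$e^{-\kappa\alpha\Gamma}\le\mathbb{E}\Phi_t\le e^{-\alpha\Gamma}. \tag{4}$$

*Proof.* The upper bound follows from (1). For the lower bound we compress the whole time axis into $[0,t)$.

Let $g:[0,\infty)\to[0,t)$ be a smooth increasing bijection with $g'\le1$. Independently retain each interaction, with probability $g'(u)$ if it occurs at time $u$, and move it to time $g(u)$. On each edge the result is a rate-$w_e$ Poisson process on $[0,t)$. So the passage times $\widetilde X$ it defines are distributed as $X_t$.

Condition on the original processes, and let $\pi$ be a path attaining $X(x,y)<\infty$. If the first interaction on each edge of $\pi$ is retained, then $\widetilde X(x,y)\le\sum_{e\in\pi}g(\xi_e)$. This happens with probability $\prod_{e\in\pi}g'(\xi_e)$.

Now define $g$ by
$$\int_0^{g(u)}e^{-\alpha v}dv=\int_0^ue^{-\kappa\alpha v}dv .$$
Its range is $[0,t)$, by the definition of $\kappa$. We have $g(u)\le u$ and $g'(u)e^{-\alpha g(u)}=e^{-\kappa\alpha u}$, so $g'\le1$. The conditional expectation of $e^{-\alpha\widetilde X(x,y)}$ is therefore at least
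$$\prod_{e\in\pi}g'(\xi_e)e^{-\alpha g(\xi_e)}=e^{-\kappa\alpha X(x,y)} .$$
Averaging and using Jensen's inequality, $\mathbb{E}\Phi_t\ge\mathbb{E}e^{-\kappa\alpha X(U,V)}\ge e^{-\kappa\alpha\Gamma}$. ∎

The constant $\kappa$ is sharp. Take $\mu=\nu$ uniform on the complete graph with $w_e=\theta\kappa\alpha/n$, where $\theta<1$. Then $\mathbb{E}[e^{-\alpha\xi_e};\xi_e\le t]\le\theta/n$, and summing over paths gives $\mathbb{E}\Phi_t\le1/((1-\theta)n)$. On the other hand $\Gamma\le\mathbb{E}X(U,V)\sim(\theta\kappa\alpha)^{-1}\log n$ by [10]. Let $n\to\infty$ and then $\theta\uparrow1$. This also shows that the first error term in Theorem 1, which equals $\kappa-1$, cannot be reduced for our estimator.

## 3 Concentration inequalities for discounted distances

In this section the edges have arbitrary independent lengths in $[0,\infty]$, and $d$ is the shortest-path distance. Put
$$\Phi=\sum_{x,y}\mu(x)\nu(y)e^{-d(x,y)},\qquad Z=\max_a\sum_x\mu(x)e^{-d(a,x)},\qquad Z'=\max_b\sum_y\nu(y)e^{-d(b,y)},$$
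and write $\phi=\mathbb{E}\Phi$ and $\zeta=\mathbb{E}Z\cdot\mathbb{E}Z'$.

**Theorem 4** *If $\zeta\le\phi$ then $\operatorname{var}\Phi\le C\phi^{3/2}\zeta^{1/2}$. In all cases*
$$\mathbb{P}\big(\max(\Phi,ZZ')\le\varepsilon\max(\phi,\zeta)\big)\le C\varepsilon^{1/4},\qquad\varepsilon>0. \tag{5}$$
*In particular, if $\mu=\nu$ then*
$$\mathrm{s.d.}(\Phi)\le C\phi,\qquad \mathbb{P}(\Phi\le\varepsilon\phi)\le C\varepsilon^{1/4}. \tag{6}$$

We use the BK inequality [4,12], in its form for general independent coordinates [3]. It says that the probability that Borel events $A_1,\dots,A_k$ are certified by pairwise disjoint sets of edges is at most $\prod_i\mathbb{P}(A_i)$.

Two lemmas are needed, and their proofs follow the proof of the theorem. The first adapts Hutchcroft's universal tightness theorem for the largest percolation cluster [9, section 2].

**Lemma 1** *Let $\psi:[0,\infty]\to[0,1]$ be nonincreasing, with $\psi(0)=1$ and $\psi(\infty)=0$. Then $W:=\max_a\sum_y\mu(y)\psi(d(a,y))$ satisfies*
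$$\mathbb{E}W^4\le C(\mathbb{E}W)^4,\qquad\mathbb{P}(W\le\varepsilon\mathbb{E}W)\le C\varepsilon\quad(\varepsilon>0).$$

The second is deterministic. It says that if geodesics often meet, then some vertex is close to much of the source mass and some vertex is close to much of the target mass. Fix the lengths. For each $(x,y)$ at finite distance let $\pi_{xy}$ be the first shortest path in some fixed ordering. If $\Phi>0$, a *random geodesic* is $\pi_{xy}$ with $(x,y)$ chosen with probability $\mu(x)\nu(y)e^{-d(x,y)}/\Phi$.

**Lemma 2** *Two independent random geodesics share a vertex with probability at most $C\sqrt{ZZ'/\Phi}$.*

*Proof of Theorem 4.* Expand $\Phi^2$ as a sum over $(x,y,x',y')$, and split it according to whether $\pi_{xy}$ and $\pi_{x'y'}$ share a vertex. By the BK inequality,
$$\mathbb{P}\big(d(x,y)\le u,\ d(x',y')\le u',\ \text{the geodesics are disjoint}\big)\le\mathbb{P}(d(x,y)\le u)\,\mathbb{P}(d(x',y')\le u').$$
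Integrating against $e^{-u-u'}du\,du'$ shows that the disjoint part has mean at most $\phi^2$. By Lemma 2 the other part is at most $C(ZZ')^{1/2}\Phi^{3/2}$. Lemma 1 and Cauchy–Schwarz give $\mathbb{E}(ZZ')^2\le C\zeta^2$. So by Hölder's inequality
$$\mathbb{E}\Phi^2\le\phi^2+C\zeta^{1/2}(\mathbb{E}\Phi^2)^{3/4}.$$
Suppose $\zeta\le\phi$ and put $R=\mathbb{E}\Phi^2/\phi^2$. Then $R-1\le C(\zeta/\phi)^{1/2}R^{3/4}$. This bounds $R$ by a constant, and substituting back gives the variance bound.

For (5) we may assume $\varepsilon\le1/2$. If $\zeta<\varepsilon^{1/2}\phi$, the event implies $\Phi\le\phi/2$, and Chebyshev's inequality gives the result. Otherwise the event implies $ZZ'\le\varepsilon^{1/2}\zeta$. Then $Z\le\varepsilon^{1/4}\mathbb{E}Z$ or $Z'\le\varepsilon^{1/4}\mathbb{E}Z'$, and Lemma 1 applies.

If $\mu=\nu$, the triangle inequality gives $Z^2\le\Phi$. Hence $\zeta\le\phi$, and (6) follows. ∎

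*Proof of Lemma 1.* We claim that for $\lambda>0$ and integers $k\ge1$,
$$\mathbb{P}(W\ge3k\lambda)\le\mathbb{P}(W\ge\lambda)^k. \tag{7}$$
Since $W\ge\max_y\mu(y)$ always, we may assume $\lambda\ge\max_y\mu(y)$. Suppose $W\ge3k\lambda$. Take a shortest-path tree rooted at a maximizing vertex $a$, and give each vertex $y$ the mass $\mu(y)\psi(d(a,y))\le\lambda$.

While the tree has mass at least $3\lambda$, choose a vertex $b$ whose strict descendants have mass at least $\lambda$, and none of whose children has this property. Each branch below $b$ has mass less than $2\lambda$. So we can remove some of these branches, with total mass in $[\lambda,3\lambda)$, together with their edges to $b$. The removed edges join $b$ to each removed vertex $y$ by a path of length at most $d(a,y)$, so they certify $W\ge\lambda$. This can be done $k$ times, and the BK inequality gives (7).

Let $m$ be a median of $W$, so $0<m\le2\mathbb{E}W$. Taking $\lambda=2m$ gives $\mathbb{P}(W\ge6km)\le2^{-k}$. Hence $\mathbb{E}W^4\le Cm^4$ and $\mathbb{E}W\le Cm$. Taking $\lambda=m/(3k)$ gives $\mathbb{P}(W<m/(3k))\le1-2^{-1/k}\le1/k$. ∎

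*Proof of Lemma 2.* Here probabilities refer only to the random geodesics $\pi,\pi'$. Put $\eta=ZZ'/\Phi$. We may assume $\eta\le e^{-2}$.

Fix vertices $a,b$ and numbers $R,s\ge0$. Suppose $\pi_{xy}$ visits $u$ no later than $v$, where $d(u,a)\le R$, $d(v,b)\le R$ and $d(u,v)\ge s$. Then $d(x,y)\ge d(x,a)+d(b,y)+s-2R$. Summing over $(x,y)$,
$$\mathbb{P}(\pi\text{ visits such a pair }u,v)\le\eta e^{2R-s}. \tag{8}$$
In particular the *traffic* $\rho(a):=\mathbb{P}(\pi\text{ has a vertex within distance 1 of }a)$ is at most $e^2\eta$.

Call a set of vertices *separated* if their pairwise distances exceed 1. Let $A$ be a union of $N\ge1$ closed balls of radius 3. By (8), the diameter of $\pi\cap A$ exceeds $s$ with probability at most $N^2e^{6-s}$. So its mean is at most $7+2\log N$. Distances add along $\pi$, and therefore
$$\mathbb{E}\,[\text{largest size of a separated subset of }\pi\cap A]\le8+2\log N. \tag{9}$$

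Fix $0<p\le1$, and suppose $A_p:=\{a:\rho(a)\ge p\}$ is nonempty. Take a maximal subset $a_1,\dots,a_N$ of $A_p$ with pairwise distances exceeding 3. The union $A$ of the radius-3 balls around these points contains $A_p$. If $\pi$ comes within distance 1 of $j$ of the $a_i$, then $\pi\cap A$ has a separated subset of size $j$. So (9) gives
$$pN\le\sum_i\rho(a_i)\le8+2\log N\le8\sqrt N ,$$
whence $N\le64/p^2$. Using (9) once more,
$$\mathbb{E}\,[\text{largest size of a separated subset of }\pi\cap A_p]\le17+4\log(1/p).$$

Finally let $S(\pi)$ be a maximal separated subset of $\pi$. If $\pi'$ meets $\pi$, it comes within distance 1 of a point of $S(\pi)$. So the probability of meeting is at most
$$\mathbb{E}\sum_{a\in S(\pi)}\rho(a)=\int_0^{e^2\eta}\mathbb{E}|S(\pi)\cap A_p|\,dp\le\int_0^{e^2\eta}\big(17+4\log(1/p)\big)dp\le C\sqrt\eta .\qquad∎$$

## 4 Estimators guaranteed by self-averaging

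We apply section 3 with $d=\alpha X_t$, so that $\phi=\mathbb{E}\Phi_t$.

### 4.1 Endpoints with a common law

*Proof of Theorem 1.* By (6), $\mathrm{s.d.}(\Phi_t)\le C\phi$. We also need a bound that is useful when $\phi$ is near 1.

Put $Y=\min(1,\alpha X(x,y))$. Since $t\ge1/\alpha$, (1) shows that $Y=\min(1,\alpha X_t(x,y))$, and so
$$Y/2\le1-e^{-\alpha X_t(x,y)}\le Y .$$
Passage times are submultiplicative [1, section 2.1], hence $\mathbb{P}(Y>u+v)\le\mathbb{P}(Y>u)\mathbb{P}(Y>v)$. Integrating over $u,v>0$ gives $\mathbb{E}Y^2\le2(\mathbb{E}Y)^2$. By Minkowski's inequality $\|1-\Phi_t\|_2\le2\sqrt2\,(1-\phi)$. Combining the two bounds,
$$\mathrm{s.d.}(\bar\Phi)\le C\phi(1-\phi)/\sqrt k .$$

By (6) we can choose $c_\delta$ so that each window has $\Phi_t\le2c_\delta\phi$ with probability at most $\delta/4$. By Markov's inequality, with probability at least $1-\delta/2$ this happens in at most half the windows, and then $\bar\Phi\ge c_\delta\phi$. Together with Chebyshev's inequality this gives, with probability at least $1-\delta$,
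$$|\log\bar\Phi-\log\phi|\le\frac{|\bar\Phi-\phi|}{\min(\bar\Phi,\phi)}\le\frac{C_\delta(1-\phi)}{\sqrt k}.$$
By (4), $\alpha\Gamma\le-\log\phi\le\kappa\alpha\Gamma$. Since $\kappa\le2$, we also have $1-\phi\le\min(1,2\alpha\Gamma)\le3\alpha\Gamma/(1+\alpha\Gamma)$. Dividing by $\alpha\Gamma$ completes the proof. ∎

### 4.2 One hidden edge

The statistic $Z_t(\mu)$ is a maximum over $n$ vertices, so we must show that none of them looks very central merely by luck. The next lemma compares an arbitrary epidemic with a Yule process.

**Lemma 3** *Let $Z_a=\sum_y\mu(y)e^{-\alpha X(a,y)}$ and $z=\max_a\mathbb{E}Z_a$. Then $\mathbb{E}Z_a^p\le p!\,z^p$ for every vertex $a$ and integer $p\ge1$.*

*Proof of Theorem 2.* By (4), $\phi\ge e^{-\kappa\alpha\Gamma}$. Applying (4) with one measure a point mass gives $\zeta\ge e^{-\kappa\alpha H}$. So (5) yields
$$\widehat\Gamma^-\le\kappa\Gamma^-+C_\delta/\alpha$$
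with probability at least $1-\delta/4$. Markov's inequality and (4) give $\widehat\Gamma\ge\Gamma-C_\delta/\alpha$ with the same probability.

Lemma 3 implies $\mathbb{E}e^{Z_a/(2z)}\le2$. So with probability at least $1-\delta/4$,
$$Z_t(\mu)\le\max_aZ_a\le2z\log(8n/\delta).$$
The same holds for $\nu$, and the two bounds together give $\widehat H\ge H-r$. This proves (a). Under the hypothesis of (b) we have, on the same event, $\widehat H>\kappa\Gamma+r\ge\widehat\Gamma^-$. Hence $\widehat\Gamma^-=\widehat\Gamma$.

For (c), let $a,b$ attain the minima in $H$. If $a\ne b$, form $G'$ from $G$ by adding $\delta/t$ to $w_{ab}$. Regard the addition as a parallel edge with independent length $\xi'$. Passage times in $G'$ satisfy
$$X'(x,y)\le X(x,a)+\xi'+X(b,y).$$
Decreasing functions of independent variables are positively correlated (Harris's inequality), so
$$e^{-\alpha\Gamma(G')}\ge(1+\alpha t/\delta)^{-1}e^{-\alpha H(G)} .$$
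If $a=b$ the same bound holds with $G'=G$ and $\xi'=0$. Also $\Gamma(G')\le\Gamma(G)$. Thus
$$\Gamma(G')\le\Gamma^-(G)+\alpha^{-1}\log(1+\alpha t/\delta).$$
The records of $G$ and $G'$ agree up to time $t$ with probability at least $1-\delta$. Under $G'$ we have $S\le\Gamma(G')$ with probability at least $1-\delta$, and (c) follows. ∎

*Proof of Lemma 3.* We use a martingale for the set-valued process, in the spirit of [1]. Rescale time so that $\alpha=1$. The set $B_s=\{y:X(a,y)\le s\}$ is a Markov chain, which moves from $B$ to $B\cup\{v\}$ at rate $w(B,v):=\sum_{u\in B}w_{uv}$. Put
$$f(B)=\mathbb{E}\sum_y\mu(y)\max_{u\in B}e^{-X(u,y)} .$$
Then $0\le f(B\cup\{v\})-f(B)\le z$. Since $Z_a=\int_0^\infty e^{-u}\mu(B_u)\,du$, the process
$$N_s=\int_0^se^{-u}\mu(B_u)\,du+e^{-s}f(B_s)$$
is a martingale with limit $Z_a$. The martingale property says that
$$c(B):=z^{-1}\sum_{v\notin B}w(B,v)\big(f(B\cup\{v\})-f(B)\big)=z^{-1}\big(f(B)-\mu(B)\big).$$

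Consider $K_s=e^sN_s/z$. It starts at $K_0\le1$. Its jumps lie in $[0,1]$ and contribute drift $c(B_s)\le K_s$. Between jumps it increases at rate $K_s-c(B_s)$.

The polynomial $P(K)=K(K+1)\cdots(K+p-1)$ is convex on $[0,\infty)$. So $P'(K)$, and the difference quotients $(P(K+\Delta)-P(K))/\Delta$ for $0<\Delta\le1$, are at most $P(K+1)-P(K)$. The drift of $P(K_s)$ is therefore at most
$$K_s\big(P(K_s+1)-P(K_s)\big)=pP(K_s).$$
Hence $\mathbb{E}K_s^p\le\mathbb{E}P(K_s)\le e^{ps}p!$. That is, $\mathbb{E}N_s^p\le p!\,z^p$. Let $s\to\infty$. ∎

### 4.3 The largest outbreak

The same tools handle an undiscounted functional at an arbitrary horizon $s$. Let
$$I(s)=\max_a|\{y:X(a,y)\le s\}|,$$
and define $I_t(s)$ in the same way from $X_t$.

**Proposition 2** *For every network and all $s,t>0$, with probability at least $1-\delta$,*
$$c_\delta I_t(s)\le\mathbb{E}I(s)\le C_\delta e^{s/t}I_t(s).$$

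So the growth rate $s^{-1}\log\mathbb{E}I(s)$ is determined to within $1/t+O(1/s)$.

*Proof.* Use the coupling of section 2 with $g(u)=t(1-e^{-u/t})$. A geodesic of length at most $s$ is retained with probability at least $e^{-s/t}$, and is not lengthened. Applying this to the geodesics from the maximizing vertex gives $e^{-s/t}\mathbb{E}I(s)\le\mathbb{E}I_t(s)\le\mathbb{E}I(s)$. Now use Markov's inequality, and Lemma 1 with $d=X_t$, $\psi=1_{[0,s]}$ and $\mu$ uniform. ∎

## 5 A universal stopping rule

In this section $\mu=\nu$ is uniform. The observed passage times bound the true ones from above, and $\widehat\Gamma$ gives an approximate bound from below. The idea is to stop when the two bounds meet. Expansion is needed only to show that they meet quickly, through the following lemma, proved in section 5.2.

**Lemma 4** *For $\eta,\delta\in(0,1/2)$ there is $C_1=C_1(\eta,\delta)$ such that, if $h>0$, $t\ge C_1/h$ and $\alpha\le h/C_1$, each of the following has probability at least $1-\delta$.*

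*(a) At least $(1-\eta)n^2$ pairs satisfy $X_t(x,y)\le\widehat\Gamma+5/\alpha$.*

*(b) The component of a given vertex in the graph observed by time $t$ has at least $(1-\eta)n$ vertices.*

### 5.1 The rule and its validity

Put $\eta=\varepsilon/10$ and $A=\log(1+1/\eta)>1$. At scale $t$ we use $\alpha=A/t$, which makes $\kappa=1+\eta$. Constants $k$ and $L\ge2/\eta$, depending only on $\eta$, are chosen below.

Give each interaction one of $k$ colors at random, and speed up time by a factor $k$. This produces $k$ independent copies of the observed process, each known on $[0,t]$ at real time $kt$. Define

- $\widehat F_t$, the empirical distribution function of all $kn^2$ values $X_t(x,y)$ from these copies;
- $q_t=\inf\{s:\widehat F_t(s)\ge1-\eta\}$, which is nonincreasing in $t$;
- $\gamma_t$, the smallest of the $k$ values of $\widehat\Gamma$.

**The rule.** Let $t$ be the first element of $\{2^j:j\in\mathbb Z\}$ at which
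$$\text{(i)}\ \ q_t\le t\qquad\text{or}\qquad\text{(ii)}\ \ Lt\le q_t\le(1+\eta)\gamma_t .$$
Stop at $T=kt$ and report $\widehat F=\widehat F_t$.

A first such $t$ exists. Before the first interaction $q_t=\infty>\gamma_t$, and on a connected network (i) eventually holds.

*Proof of (2).* Define $\widehat F_\infty$ in the same way from the untruncated passage times. It is a conditional expectation of the empirical distribution function of $k$ independent samples from $F$. So $\mathbb{E}\sup_s|\widehat F_\infty(s)-F(s)|\le C/\sqrt k$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Choose $k$ so that
$$\mathcal G:=\{\sup_s|\widehat F_\infty(s)-F(s)|\le\eta\}$$
has probability at least $1-\eta$, and work on $\mathcal G$. The left inequality in (2) holds because $\widehat F_t\le\widehat F_\infty$.

Suppose we stop under (i). By (1), $\widehat F_t=\widehat F_\infty$ on $[0,t]$, and $\widehat F_t\ge1-\eta$ beyond $t$. So (2) holds.

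For (ii), let $D$ and $Q$ be the $\eta$-quantile and the $(1-2\eta)$-quantile of $F$. If $q_t\le(1+\varepsilon)D$ then (2) holds, because $F(s)<\eta$ for $s<D$ and $\widehat F_t((1+\varepsilon)s)\ge1-\eta$ for $s\ge D$. So call $t$ *misleading* if (ii) holds and $q_t>(1+\varepsilon)D$.

If $t\ge Q$ then $\widehat F_t(t)\ge1-3\eta\ge1/2$. This gives $\gamma_t\le t+\alpha^{-1}\log2\le2t$, so (ii) fails.

Now let $t<Q$ be misleading. Since $F(q_t)\ge1-2\eta$, we have $q_t\ge\max(Lt,Q)$. Since $F(D)\ge\eta$, we have $\Gamma\le D+\alpha^{-1}\log(1/\eta)\le D+t$. Therefore
$$\gamma_t-\kappa\Gamma\ge q_t\Big(\frac1{1+\eta}-\frac{1+\eta}{1+10\eta}\Big)-2t\ge5\eta q_t-2t\ge4\eta\max(Lt,Q).$$
By (4) and (6), applied to the first copy, $\mathbb{P}(\gamma_t\ge\kappa\Gamma+u)\le Ce^{-u/(4t)}$ for $u>0$. So the probability that $\mathcal G$ occurs and some scale is misleading is at most
$$C\sum_{j\ge0}\exp\big(-\eta\max(L,2^j)\big).$$
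Choose $L$ to make this at most $\eta$. Then (2) fails with probability at most $2\eta$. ∎

### 5.2 The observation time

*Proof of (3).* Put $s=\eta^{-2}\mathbb{E}X(U,V)$. Two uses of Markov's inequality show that $\widehat F_\infty(s)\ge1-\eta$ with probability at least $1-\eta$. Then (i) holds for all $t\ge s$, so $T\le2ks$.

Next take $C_1=C_1(\eta,\eta/k)$, and let $t$ be the least power of 2 with $t\ge AC_1/h$. With probability at least $1-\eta$, the conclusion of Lemma 4(a) holds in all $k$ copies. By (6) and Markov's inequality, with probability at least $1-\eta$ all $k$ values of $\widehat\Gamma$ lie within $C_\eta/\alpha$ of $-\alpha^{-1}\log\phi$. On both events
$$q_t\le\gamma_t+C_2t,$$
where $C_2$ depends only on $\eta$. Put $C_3=\max(L,2C_2/\eta)$. If $q_t\ge C_3t$ then (ii) holds at $t$. Otherwise (i) holds at every scale at least $C_3t$. In both cases $T\le2kC_3t\le C_\varepsilon/h$.

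The failure probabilities total at most $5\eta<\varepsilon$, which proves Theorem 3. ∎

*Proof of Lemma 4.* Put $\beta=\eta/4$ and $m=\lceil(1-\beta)n\rceil$. Fix $x$. Let $0=\sigma_1\le\dots\le\sigma_n$ be the ordered values of $X_t(x,\cdot)$, and put $\tau_x=\sigma_m$.

These are the infection times of an epidemic in which each vertex stays infectious for time $t$. Its infection rate is the total weight of edges from infectious to uninfected vertices. By the usual time change there are i.i.d. Exponential(1) variables $E_i$, on an enlarged probability space, such that $\sigma_{i+1}$ is the time at which the rate integrated from $\sigma_i$ reaches $E_i$. Put $\Lambda_i=E_1+\dots+E_i$.

Suppose the set $B$ infected so far has size $i<m$. An edge from $B$ to $B^c$ whose infected end is no longer infectious has already contributed $tw_e$ to the integrated rate. Such edges thus have total weight at most $\Lambda_i/t$. The current rate is therefore at least
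$$w(B,B^c)-\Lambda_i/t\ge\beta hi-\Lambda_i/t .$$

Let $J_x$ be the largest $i$ with $\Lambda_i>Ki$, or 0 if there is none. Since $\mathbb{P}(\Lambda_i>Ki)\le(2e^{-K/2})^i$, we can choose $K=K(\eta,\delta)$ with $\mathbb{E}J_x\le\beta\delta$. Set $C_1=4K/\beta$. For $J_x<i<m$ the rate is then at least $\beta hi/2$. So for $j>J_x$ with $\sigma_j<\infty$, summation by parts gives
$$\tau_x-\sigma_j\le\frac2{\beta h}\sum_{j\le i<m}\frac{E_i}i\le\frac{2K}{\beta h}\log\frac{en}j\le\frac1{2\alpha}\log\frac{en}j .$$
If $J_x=0$, taking $j=1$ shows $\tau_x<\infty$. This proves (b). In general we obtain
$$R_x:=\frac1n\sum_je^{-\alpha\sigma_j}\le\frac{J_x}n+4e^{-\alpha\tau_x}. \tag{10}$$

With probability at least $1-\delta$ we have $\sum_xJ_x\le\beta n$. Assume this, and put $Y=n^{-1}\sum_xe^{-\alpha\tau_x}$. Averaging (10) gives $\Phi_t\le\beta/n+4Y$. Since $\Phi_t\ge1/n$, it follows that $Y\ge\Phi_t/8$.

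For each $x$, at most $\beta n$ vertices $y$ have $X_t(x,y)>\tau_x$. So by Markov's inequality, all but at most $2\beta n$ vertices $y$ satisfy
$$R_y\ge\frac1n\sum_xe^{-\alpha\tau_x}1_{\{X_t(x,y)\le\tau_x\}}\ge Y/2\ge\Phi_t/16 .$$
All but at most $\beta n$ vertices have $J_y=0$. For $y$ with both properties, (10) gives $\tau_y\le\widehat\Gamma+\alpha^{-1}\log64$. Hence at most $4\beta n^2$ pairs violate the inequality in (a). ∎

## 6 What cannot be learned

### 6.1 Fixed endpoints

Fix distinct vertices $v^*,v^{**}$, and write $\Gamma_0(G)=\mathbb{E}X(v^*,v^{**})$. One hidden edge gives a rigorous form of the heuristic claim (\*) in [2].

Suppose that on every connected network a procedure stops, at some time $T$, and estimates $\Gamma_0$ within a factor 2 with probability at least $0.9$. Given a connected $G$, add $5/\Gamma_0(G)$ to the weight of $v^*v^{**}$. This divides $\Gamma_0$ by at least 5, so no estimate is acceptable for both networks. Yet the two records agree up to time $\Gamma_0(G)/50$ with probability at least $0.9$. Hence $\mathbb{P}(T>\Gamma_0(G)/50)\ge0.7$ for every connected $G$.

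Aldous and Li conjectured that, under unspecified mild assumptions, $\Gamma_0$ can nevertheless be estimated at the time $T_k$ when the observed multigraph first contains $k$ edge-disjoint paths from $v^*$ to $v^{**}$, for fixed large $k$. Unit weights, bounded degrees and expansion together do not suffice.

**Proposition 3** *For large even $n$ there is a family of $n$-vertex networks, with weights in $\{0,1\}$, degrees at most 5 and $h$ bounded away from zero, with the following properties.*

*(a) For each fixed $k$, $T_k$ is bounded in probability, uniformly over the family and $n$.*

*(b) Any estimator using the record up to time $\frac15\log\log n$ misses $\Gamma_0$ by more than a factor 2, with probability at least $\frac12-o(1)$, on some member of the family.*

*Proof.* For $b\in\mathbb Z_2^\ell$ define a *ladder* on $\{0,\dots,\ell\}\times\mathbb Z_2$, whose $i$th layer consists of the two unit-weight edges from $(i-1,c)$ to $(i,c+b_i)$. It joins $(0,0)$ to $(\ell,0)$ exactly when $\sum_ib_i$ is even.

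Index the Poisson clocks by $(i,c)$. If some layer is silent during $[0,t]$, then flipping $b_i$ at the first such layer changes the parity and leaves the record unchanged. So the records for uniform even $b$ and uniform odd $b$ have total variation distance at most
$$(1-e^{-2t})^\ell. \tag{11}$$

Take a cubic expander on $n$ vertices, and $\ell=\lceil\sqrt{\log n}\rceil$. Choose $2\ell+2$ vertices at mutual graph distance at least $\frac12\log_2n$, which is possible because balls of that radius have $O(\sqrt n)$ vertices. Add a ladder on them, with $v^*=(0,0)$ and $v^{**}=(\ell,0)$. Part (a) follows from Lemma 4(b), applied to $v^*$ and $v^{**}$ in each of $k$ successive windows.

For even $b$, $\Gamma_0\le\ell$. For odd $b$, every path from $v^*$ to $v^{**}$ has at least $j=\lfloor\frac12\log_2n\rfloor$ edges. The probability that some self-avoiding $j$-edge path from $v^*$ has length at most $j/30$ is at most $(5e/30)^j$. So $\Gamma_0=\Omega(\log n)$. Since (11) tends to zero at $t=\frac15\log\log n$, part (b) follows. ∎

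### 6.2 Time of order $1/\alpha$ is necessary

Ladders also show that the time scale in Theorem 1 is right. Take $m$ ladders with $\ell=\lceil15\log m\rceil$ layers and edge-weights $1/t$, and identify their vertices $(0,0)$. Let $\mu=\nu$ be uniform on the $m$ vertices $(\ell,0)$.

If all the ladders are even then $\Gamma\le2\ell t$. If all are odd then $\Gamma=\alpha^{-1}\log m$. By (11), with independent uniform strings of the given parity, the two records up to time $t$ have total variation distance at most $m(1-e^{-2})^\ell\to0$. So values of $\Gamma$ whose ratio is at least $(1-o(1))/(30\alpha t)$ cannot be told apart.

## 7 Final remarks

### 7.1 Other ways of using the observations

Theorem 4 allows arbitrary independent lengths, so it applies to other estimators and other sampling models. Here are two examples, both with $\mu=\nu$.

The naive estimator of [2] evaluates $\Gamma$ on the network $G^{\rm obs}(t)$, whose weights are the observed counts divided by $t$. Unconditionally, its edge-lengths are the first points of independent Poisson processes with intensities $w_ee^{-u/t}du$. Retaining points with probability $e^{-u/t}$, without moving them, proves (4) for these lengths with $\kappa$ replaced by $1+1/(\alpha t)$. The lower tail bound in (6) passes to conditional expectations, by the conditional Markov inequality. So with probability at least $1-\delta$,
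$$\Gamma-C_\delta/\alpha\le\Gamma(G^{\rm obs}(t))\le\big(1+\tfrac1{\alpha t}\big)\Gamma+C_\delta/\alpha .$$
This complements the one-sided Lemma 2 of [2].

Next suppose each edge of an unweighted graph is seen independently with probability $p$. Define $\Gamma$ and $\widehat\Gamma$ from the true and observed graph distances. A geodesic with $j$ edges survives with probability $p^j$. So Jensen's inequality and (6) give, for every graph and with probability at least $1-\delta$,
$$\Gamma\le\widehat\Gamma\le\big(1+\alpha^{-1}\log\tfrac1p\big)\Gamma+C_\delta/\alpha .$$

### 7.2 Related work

The closest general results are those of Aldous [1] and Hutchcroft [9]. The first characterizes weak concentration of the passage time between two fixed vertices. The second shows that the largest percolation cluster has the order of its mean, and its tree-splitting argument is the source of our Lemma 1. Lemma 2 is the additional step needed to pass from one root to a sum over pairs.

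Continuity of passage times under changes of the length distribution is classical on lattices [7]. Proposition 1 is related in spirit to the variability comparisons of [5]. For specific random graph models, much finer asymptotics are available [6]. The lattice and random graph results rely on a known geometry.

A variance bound resembling the case $p=2$ of Lemma 3, for cascades with a bounded number of steps, appears in [13]. Extrapolation by a logarithmic factor beyond the observation period also occurs in the unseen species problem [11]. For the practice of simulating long epidemics from short contact records see [14]. For the opposite problem, inferring structure from an observed cascade, see [8].

### 7.3 Open questions

The term $1/(e^{\alpha t}-1)$ in Theorem 1 is sharp for our estimator, but we have not shown that it is sharp for all estimators. Can the relative error tend to zero as $\alpha\Gamma\to\infty$, with $\alpha t$ large but fixed?

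Theorem 2 identifies the best lower confidence bound at every network. For $\mu\ne\nu$ it identifies the best upper bound only under the hypothesis of (b). What is it in general?

Finally, our arguments use the fact that an infection path need cross each edge only once. Is there an analog for the contact process, where edges are used repeatedly?
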